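# Real–Complex Equivalence of Gaussian Measurements without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Written over the reals, an $n\times N$ complex Gaussian matrix is a $2n\times 2N$ matrix in which every random number appears twice. State evolution nevertheless predicts the same mean-squared error for complex approximate message passing (AMP) as for real AMP with independent entries. This article shows that the agreement depends neither on the algorithm nor on convexity. To leading order, the two matrices give the same optimal value, and the same free energy at every temperature, for every Lipschitz loss, bounded constraint set, and non-separable penalty or prior. For penalized least squares and for mutual information, which are of order $N$ in the proportional regime, the difference is $O(\sqrt{N\log N})$. More generally, two Gaussian ensembles with $d$ columns and $O(d)$ rows are equivalent whenever they produce the same distribution on each fixed input and their covariance operators differ by $o(\sqrt d)$ in norm. The threshold $\sqrt d$ is sharp. The proof shifts the matrix in a direction that the selected solution cannot see, then counts the solutions that can be selected after such a shift.

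**Keywords:** Complex Gaussian Matrices, Universality, Nonconvex Optimization, Gaussian Comparison, Sparse Group Recovery, Mutual Information.

## I. Introduction

Many precise results in high-dimensional inference assume a real sensing matrix with independent and identically distributed (i.i.d.) Gaussian entries. Examples include state evolution for non-separable AMP [1], Gordon's comparison inequality [2], and the convex Gaussian min-max theorem [3]. Communication systems, however, have complex matrices, whose real representations have dependent entries. Results are therefore either stated for a real channel model, as in [4], or proved again over $\mathbb C$.

The second route tends to return the real answer. Yang, Zhang, and Xie [5] observed that the phase transition of complex $\ell_1$ minimization coincides with that of real block-sparse recovery, and Maleki et al. [6] analyzed this transition through complex AMP. Kunde, Mirri, Chamberland, and Paolini [7] proved state evolution for complex AMP with non-separable denoisers by lifting to a larger real system. They explain why the identification $\mathbb C^N\cong\mathbb R^{2N}$ does not reduce their problem to the real one. Yet their recursion for the mean-squared error is exactly that of [1] for a real $2n\times2N$ matrix. This raises the question of whether the two matrices are interchangeable in general, including for maximum-likelihood detection and other problems that AMP may fail to solve.

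Earlier work addresses parts of this question. Bosch and Panahi [8] proved a convex Gaussian min-max theorem for repeated features, which gives exact asymptotics for complex regression. Gordon-type comparisons for matrix variables, a setting into which complex vectors can be lifted, are studied with convexity in [9] and without it in [10]. In the absence of convexity, Gordon's auxiliary problem gives only a one-sided bound and does not determine the value. Bayes-optimal inference with product priors is treated over both fields in [11]. In vector spin glasses, synchronization forces overlap matrices to be symmetric [12], which suggests that imaginary overlaps should be irrelevant. Universality by the Lindeberg method [13] does not apply, because the two matrices have different covariances.

This article proves a two-sided equivalence with no convexity, separability, or replica symmetry. Problems are normalized so that their natural scale is $\sqrt N$ and their standard deviation is at most one. The real and complex values then differ by $O(N^{1/8}\sqrt{\log N})$ for all Lipschitz losses, and by $O(\sqrt{\log N})$ for smooth losses in their usual scaling (Theorem 12). The latter bound is optimal up to the logarithm. Behind this lies a principle that needs no algebraic structure: under a sharp bound on the covariances, the laws of the individual vectors $Mx$ determine the value of every such problem (Theorem 11).

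The proof borrows several ideas. The interpolation is the rotation of Maurey and Pisier [14]. The change of measure in Lemma 6 is related to nonlinear Gaussian changes of variables [15] and to information bounds on selection bias [16]. Lemma 7(ii) is a variant of a directed-graph estimate from online learning [17], and Lemma 9 is a standard consequence of stochastic localization [18], [19].

**Notations:** We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and write $J$ for multiplication by $i$. The dot and $\|\cdot\|$ denote the real Euclidean (or Frobenius) inner product and norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $u\otimes x=ux^{\mathsf T}$. A standard Gaussian vector has i.i.d. $\mathcal N(0,1)$ real coordinates. The Gaussian width of a set is $w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}h\cdot x$, with $h$ standard Gaussian. A function $\phi$ is $\alpha$-semiconcave, for $\alpha\ge0$, if $\phi-\frac\alpha2\|\cdot\|^2$ is concave. Logarithms are natural, and $C,c$ denote positive absolute constants.

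## II. Motivation and Formulation

Consider the observation $y=Mx_0+\zeta$, where $M$ is a real $m\times d$ matrix, and an estimator that minimizes $\frac12\|y-Mx\|^2+\psi(x)$. Given $x_0$ and $\zeta$, the objective depends on $M$ only through the single product $M(x-x_0)$. We study all Lipschitz problems of this form.

**Assumption 1 (Admissible Problems).**

- (A1) $\mathcal X$ is a nonempty Borel subset of the unit ball of $\mathbb R^d$, and $\mu$ is a probability measure on $\mathcal X$.
- (A2) The loss $\ell:\mathcal X\times\mathbb R^m\to\mathbb R$ is Borel, each $\ell(x,\cdot)$ is 1-Lipschitz, and $\inf_x\ell(x,0)>-\infty$.

The optimal value and the free energy at inverse temperature $\beta\in(0,\infty)$ are
$$
F_\infty(M)=\inf_{x\in\mathcal X}\ell(x,Mx),\qquad
F_\beta(M)=-\frac1\beta\log\int e^{-\beta\ell(x,Mx)}\mu(dx).
$$
No continuity in $x$ is required, so $\ell$ may contain any penalty that is bounded below. The choice $\ell(x,y)=\max_{u\in\mathcal U}\{u\cdot y+\psi(x,u)\}$, with $\mathcal U$ in the unit ball, gives the min-max problems of [2], [3] without their convexity conditions.

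**Real and Complex Systems:** Let $G$ be a real $m\times d$ matrix with i.i.d. $\mathcal N(0,1)$ entries. For $m=2n$ and $d=2N$, let $A\in\mathbb C^{n\times N}$ have i.i.d. entries whose real and imaginary parts are independent $\mathcal N(0,1)$ variables. Since $u\cdot Ax=\Re(u^{\mathsf H}Ax)$,
$$
\mathbb E\,(u\cdot Ax)(u'\cdot Ax')=(u\cdot u')(x\cdot x')+(Ju\cdot u')(Jx\cdot x').\tag{1}
$$
For $G$, only the first term is present. The second term vanishes when $x=x'$, so $Ax$ and $Gx$ have the same law for each fixed $x$.

**Matched Systems:** The covariance operator $K$ of a centered Gaussian matrix $M$ is defined by $\mathbb E(M\cdot\xi)(M\cdot\xi')=\xi\cdot K\xi'$ for $\xi,\xi'\in\mathbb R^{m\times d}$.

**Definition 2 (Matched Ensembles).** Two centered Gaussian $m\times d$ matrices $M_0,M_1$ are *matched* if, for every $x$, the vectors $M_0x$ and $M_1x$ have the same law, with covariance at most $\|x\|^2I$. We write $K_0,K_1$ for their covariance operators, $\Delta=K_1-K_0$, and $\kappa=\|\Delta\|_{\rm op}$.

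Matching means that $(u'\otimes x)\cdot\Delta(u\otimes x)=0$ for all $u,u',x$. Equivalently,
$$
[\Delta(u\otimes x)]\,x=0 .\tag{2}
$$
The covariance bound gives $|\xi\cdot K_j\xi'|\le1$ for rank-one $\xi,\xi'$ of norm at most one. By the usual net argument, it also gives $\mathbb E\|M_j\|_{\rm op}\le C\sqrt{m+d}$.

**Definition 3 (Skew Ensembles).** A centered Gaussian matrix $M$ is a *skew ensemble of order $q\ge1$* if
$$
\mathbb E\,(u\cdot Mx)(u'\cdot Mx')=(u\cdot u')(x\cdot x')+\sum_{r=1}^q(L_ru\cdot u')(J_rx\cdot x')
$$
for skew-symmetric matrices $L_r,J_r$ of operator norm at most one.

Every skew ensemble is matched with $G$. By (1), the complex matrix $A$ is skew of order one.

**Remark 4.** The extra term in (1) takes both signs and can be as large as the first term. The inequalities of Slepian and Gordon therefore do not compare $A$ with $G$. Bounding that term in absolute value gives an error of order $\beta$. This is uninformative in the relevant range, where $\beta$ is at least of order $\sqrt d$.

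## III. Equivalence of Matched Ensembles

### A. Invisible Shifts

Let $\mathcal X$ be finite, let $\beta\in(0,\infty)$, and let $Z$ be a standard Gaussian vector. For each $x\in\mathcal X$, let $P_x$ be a linear map, and let the energy $E_x(Z)$ be a smooth Lipschitz function of $P_xZ$. The Gibbs weights are $p_x=e^{-\beta E_x}/\sum_{x'}e^{-\beta E_{x'}}$.

**Definition 5 (Invisible Shift).** An *invisible shift* is a family of vectors $(b_x)$ such that $b_x$ is a bounded measurable function of $P_xZ$ and $P_xb_x=0$. Its costs $c_{xx'}$ and multiplicity $\mathcal M$ are given by
$$
c_{xx'}=E_{x'}(Z+b_x)-E_{x'}(Z),\qquad a_x=\sum_{x'}p_{x'}e^{-\beta c_{xx'}},\qquad \mathcal M=\sum_x\frac{p_x}{a_x}.
$$

The shift $b_x$ leaves $E_x$ unchanged, so $\mathcal M=\sum_xp_x(Z+b_x)$. At low temperature, $\mathcal M$ counts the candidates that are optimal after their own shift.

**Lemma 6 (Selection Bias).** If $(b_x)$ is an invisible shift with $\|b_x\|^2\le v$, then
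$$
\beta\,\mathbb E\sum_{x,x'}p_xp_{x'}\,b_x\cdot\nabla E_{x'}
=\mathbb E\sum_xp_x\,b_x\cdot Z\le\frac v2+\log\mathbb E\mathcal M.\tag{3}
$$

*Proof:* Fix $x$ and condition on $P_xZ$. Then $b_x$ is a fixed vector in $\ker P_x$, and the component of $Z$ in $\ker P_x$ is standard Gaussian. Integration by parts and translation of the Gaussian density give
$$
\mathbb E[p_x\,b_x\cdot Z]=\mathbb E[b_x\cdot\nabla p_x],\qquad
\mathbb E\big[p_x\,e^{b_x\cdot Z-\|b_x\|^2/2}\big]=\mathbb E\,p_x(Z+b_x).
$$
We have $\nabla p_x=\beta p_x(\sum_{x'}p_{x'}\nabla E_{x'}-\nabla E_x)$ and $b_x\cdot\nabla E_x=0$. Summing the first identity over $x$ thus gives the equality in (3). Jensen's inequality and the second identity give
$$
\mathbb E\sum_xp_x\Big(b_x\cdot Z-\frac{\|b_x\|^2}2\Big)\le\log\mathbb E\sum_xp_x\,e^{b_x\cdot Z-\|b_x\|^2/2}=\log\mathbb E\mathcal M.\qquad\blacksquare
$$

The next lemma bounds the multiplicity for arbitrary weights. This is why no information about the Gibbs measure will be needed.

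**Lemma 7 (Multiplicity Bounds).** Fix a positive probability vector $(p_x)$ and a real array $(c_{xx'})$, and define $a_x$ and $\mathcal M$ as above.

(i) There is a probability vector $\nu$ such that every pair $(X,X')$ with both marginals equal to $\nu$ satisfies
$$\log\mathcal M\le\beta\,\mathbb Ec_{XX'}+I(X;X').$$

(ii) Suppose that $c_{xx'}\le\bar c$ for some $\bar c\ge0$. Suppose also that $\mathbb P(c_{XX'}\le0)\ge\delta>0$ for every i.i.d. pair $X,X'$ in $\mathcal X$. Then $\mathcal M\le1+\beta\bar c/\delta$.

*Proof:* For (i), take $\nu_x=p_x/(a_x\mathcal M)$. Averaging the identity $\log\mathcal M=-\log a_x-\log(\nu_x/p_x)$ under $\nu$ gives
$$\log\mathcal M=-\mathbb E\log a_X-\mathrm{KL}(\nu\|p).$$
Let $Q_x$ be the law of $X'$ given $X=x$. The Gibbs variational principle gives
$$-\log a_x\le\beta\,\mathbb E[c_{xX'}\mid X=x]+\mathrm{KL}(Q_x\|p).$$
Because $X'$ has law $\nu$, the average of the last term is $I(X;X')+\mathrm{KL}(\nu\|p)$. The two copies of $\mathrm{KL}(\nu\|p)$ cancel.

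For (ii), let $\mathcal D=\{x:a_x\le\tau\}$. If $\mathcal D$ is nonempty, apply the hypothesis to $p$ conditioned on $\mathcal D$:
$$
\delta\,p(\mathcal D)^2\le\sum_{x,x'\in\mathcal D}p_xp_{x'}\mathbf 1\{c_{xx'}\le0\}\le\sum_{x\in\mathcal D}p_xa_x\le\tau\,p(\mathcal D).
$$
Hence $p(\mathcal D)\le\tau/\delta$. Since $1/a_x\le e^{\beta\bar c}$,
$$
\mathcal M=\int_0^{e^{\beta\bar c}}p\{x:1/a_x>t\}\,dt\le1+\int_1^{e^{\beta\bar c}}\frac{dt}{\delta t}=1+\frac{\beta\bar c}\delta.\qquad\blacksquare
$$

### B. Interpolation and the General Equivalence

We use two auxiliary facts, both proved in the Appendix.

**Lemma 8 (Finite Reduction).** Let $\rho\in(0,1]$, $H=d\log(3/\rho)$, and $\beta_0\in(0,\infty)$. For every admissible problem and every $\beta\in(0,\infty]$, there are a finite set $\mathcal X'\subset\mathcal X$, a number $\beta'\in(0,\beta_0]$, and smooth 1-Lipschitz functions $\ell_x$ such that, for all $M$,
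$$
\Big|F_\beta(M)+\frac1{\beta'}\log\sum_{x\in\mathcal X'}e^{-\beta'\ell_x(Mx)}\Big|\le\rho(1+\|M\|_{\rm op})+\frac H{\beta_0}.
$$
If every $\ell(x,\cdot)$ is $\alpha$-semiconcave, so is every $\ell_x$. In any case, the $\ell_x$ can be made $\alpha$-semiconcave for a given $\alpha>0$, with additional error $1/(2\alpha)$.

**Lemma 9 (Localization).** Let $X$ take finitely many values in the unit ball, and let $U$ be a function of $X$ with $\|U\|\le1$. For each $T>0$, there is an observation $Y$ of $X$ such that $I(X;Y)\le T/2$ and $\mathbb E\|\mathrm{Cov}(U,X\mid Y)\|^2\le1/T$.

Consider now a finite problem with smooth, 1-Lipschitz, $\alpha$-semiconcave losses $\ell_x$. Write the matched matrices as $M_j=K_j^{1/2}Z_j$, where $Z=(Z_0,Z_1,h)$ is standard Gaussian and $h\in\mathbb R^d$. For $\theta\in[0,\pi/2]$ and $\varepsilon\ge0$, set
$$
W_\theta=\cos\theta\,M_0+\sin\theta\,M_1,\qquad E_x=\ell_x(W_\theta x)+\varepsilon\,h\cdot x,\qquad
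f(\theta)=-\frac1\beta\mathbb E\log\sum_xe^{-\beta E_x}.
$$
This is the setting of Section III-A with $P_xZ=(W_\theta x,h\cdot x)$. Let $u_x=\nabla\ell_x(W_\theta x)$ and $\xi_x=u_x\otimes x$. Semiconcavity gives
$$
\ell_x(W_\theta x+z)-\ell_x(W_\theta x)\le u_x\cdot z+\frac\alpha2\|z\|^2.\tag{4}
$$

The vector
$$
b^\circ_x=\big(-\sin\theta\,K_0^{1/2}\xi_x,\ \cos\theta\,K_1^{1/2}\xi_x,\ 0\big)
$$
has norm at most one. Adding it to $Z$ moves $W_\theta$ by $\sin\theta\cos\theta\,\Delta\xi_x$, so it is an invisible shift by (2). Moreover, $b_x^\circ\cdot Z=\xi_x\cdot\partial_\theta W_\theta=\partial_\theta E_x$. The equality in (3) therefore yields
$$
f'(\theta)=\mathbb E\sum_xp_x\,b_x^\circ\cdot Z=\beta\sin\theta\cos\theta\ \mathbb E\sum_{x,x'}p_xp_{x'}\,\xi_{x'}\cdot\Delta\xi_x.\tag{5}
$$

**Proposition 10 (Dimension-Free Derivative Bound).** For $\varepsilon=0$ and all $\theta$,
$$|f'(\theta)|\le2(\kappa\beta)^{1/2}(1+\alpha\beta)^{1/4}.$$

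*Proof:* We may assume $\kappa>0$. Apply Lemma 6 to $b_x=\pm s\,b_x^\circ$, with $s>0$. We have $\sin\theta\cos\theta\le\frac12$ and $\|(\Delta\xi_x)x'\|\le2$, so the shift moves $W_\theta x'$ by at most $s$. By (4),
$$
c_{xx'}\le\pm s\sin\theta\cos\theta\ \xi_{x'}\cdot\Delta\xi_x+\frac{\alpha s^2}2.
$$

Fix $Z$, and draw $X$ from the law $\nu$ of Lemma 7(i). Let $Y$ be given by Lemma 9 for $U=u_X$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $X'$ has law $\nu$, and $I(X;X')\le T/2$.

Set $\Xi=\mathbb E[\xi_X\mid Y]$ and $\Xi_0=\mathbb E[U\mid Y]\otimes\mathbb E[X\mid Y]$. Their difference is $\mathrm{Cov}(U,X\mid Y)$. Since $\Xi_0$ has rank at most one, (2) gives $\Xi_0\cdot\Delta\Xi_0=0$. Consequently,
$$
\big|\mathbb E\,\xi_{X'}\cdot\Delta\xi_X\big|=\big|\mathbb E\,\Xi\cdot\Delta\Xi\big|
=\big|\mathbb E\,(\Xi+\Xi_0)\cdot\Delta(\Xi-\Xi_0)\big|\le\frac{2\kappa}{\sqrt T}.
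$$
With $T=(\kappa\beta s)^{2/3}$, Lemma 7(i) gives, for every $Z$,
$$
\log\mathcal M\le\frac{\kappa\beta s}{\sqrt T}+\frac{\alpha\beta s^2}2+\frac T2=\frac32(\kappa\beta s)^{2/3}+\frac{\alpha\beta s^2}2.
$$
Using both signs in (3) and (5), we obtain
$$
|f'(\theta)|\le\frac s2(1+\alpha\beta)+\frac32(\kappa\beta)^{2/3}s^{-1/3}.
$$
Take $s=(\kappa\beta)^{1/2}(1+\alpha\beta)^{-3/4}$. $\blacksquare$

**Theorem 11 (Equivalence of Matched Ensembles).** Let $M_0,M_1$ be matched, with $\kappa\le\sqrt d$. For every admissible problem, every $\beta\in(0,\infty]$, and every $\rho\in(0,1]$,
$$
|\mathbb EF_\beta(M_0)-\mathbb EF_\beta(M_1)|\le C\kappa^{1/4}\big(d\log(3/\rho)\big)^{3/8}+C\rho\sqrt{m+d}.
$$
In particular, if $m=O(d)$ and $\kappa=o(\sqrt d)$, the difference is $o(\sqrt d)$, uniformly over all admissible problems and temperatures.

*Proof:* The case $\kappa=0$ is trivial. Otherwise, let $H=d\log(3/\rho)$ and $\mathcal E=\kappa^{1/4}H^{3/8}$. Apply Lemma 8 with $\alpha=1/\mathcal E$ and $\beta_0=H/\mathcal E$. The expected error for each matrix is at most $\frac32\mathcal E+C\rho\sqrt{m+d}$.

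Since $\kappa^2\le H$, we have $\alpha\beta_0\ge1$. For the reduced problem, Proposition 10 gives
$$
|f'(\theta)|\le2(\kappa\beta_0)^{1/2}(2\alpha\beta_0)^{1/4}=2^{5/4}\mathcal E.
$$
Integrating over $\theta$ proves the bound. For the last claim, divide by $\sqrt d$, let $d\to\infty$, and then let $\rho\to0$. $\blacksquare$

### C. Complex and Skew Ensembles

Skew ensembles admit further invisible shifts whose selection bias is exactly zero. Adding them leaves the quantity to be bounded unchanged, but makes the multiplicity polynomial in the dimension.

**Theorem 12 (Real–Complex Equivalence).** Let $M$ be a skew ensemble of order $q$, such as the complex Gaussian matrix $A$ with $q=1$. For every admissible problem and every $\beta\in(0,\infty]$, with $w=w(\mathcal X)\le\sqrt d$,
$$
|\mathbb EF_\beta(M)-\mathbb EF_\beta(G)|\le Cq\,(1+w)^{1/4}\sqrt{\log(m+d)}.\tag{6}
$$
If every $\ell(x,\cdot)$ is $\alpha$-semiconcave, then
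$$
|\mathbb EF_\beta(M)-\mathbb EF_\beta(G)|\le Cq\,(1+\alpha w)^{1/3}\sqrt{\log(m+d)}.\tag{7}
$$

For example, take $\ell(x,y)=\psi(x)+m^{-1/2}\sum_j\phi_j(y_j)$ with $|\phi_j'|\le1$ and $\phi_j''\le1$. Then $\alpha w\le\sqrt{d/m}$, and for complex matrices in the proportional regime (7) is $O(\sqrt{\log d})$.

*Proof:* We first prove (7) for $\alpha\le1$.

*Step 1: Parameters.* Let $D=m+d$. Apply Lemma 8 with $\rho=1/D$ and $\beta_0=d\log(3D)$. At an expected cost of $O(1)$, we may assume that the problem is finite and smooth, with $\beta\le\beta_0$. Set
$$
\lambda=\sqrt{\log(2D)},\quad\Gamma=\big(1+\alpha(1+w)\big)^{1/3},\quad s=\frac\lambda\Gamma,\quad
\eta=\frac{5\lambda\Gamma^2}{2(1+w)},\quad\varepsilon=\frac{5\lambda\Gamma}{1+w}.
$$
These choices satisfy
$$
\varepsilon\lambda=2s\eta,\qquad\tfrac52\alpha s\le\eta,\qquad\varepsilon w\le5\lambda\Gamma.\tag{8}
$$
Each of $\beta$, $s$, $\eta$, and $1/\eta$ is bounded by a fixed power of $2D$.

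Use the interpolation of Section III-B with $M_0=G=Z_0$ and $M_1=M$. The term $\varepsilon h\cdot x$ changes the free energy by an amount between $\varepsilon\min_xh\cdot x$ and $\varepsilon\max_xh\cdot x$. It thus changes each endpoint by at most $\varepsilon w$ in expectation. By (5), $f'(\theta)=\sin\theta\sum_rS_r$, where
$$
S_r=\beta\cos\theta\ \mathbb E\sum_{x,x'}p_xp_{x'}(L_ru_x\cdot u_{x'})(J_rx\cdot x').
$$
It suffices to show that $|S_r|\le C\lambda\Gamma$ for each $r$.

*Step 2: The shift.* For a pair $(x,x')$, write
$$
R=u_x\cdot u_{x'},\qquad\omega=L_ru_x\cdot u_{x'},\qquad\sigma=J_rx\cdot x'.
$$
All three lie in $[-1,1]$. Exchanging $x$ and $x'$ preserves $R$ and reverses the signs of $\omega$ and $\sigma$. Define
$$
b_x=\big(s\,(2u_x\pm L_ru_x)\otimes J_rx,\ \ 0,\ \ \lambda\cos\theta\,J_rx\big).
$$
This shift is invisible because $J_rx\cdot x=0$. Since $u_x\cdot L_ru_x=0$, we have $\|b_x\|^2\le5s^2+\lambda^2\le6\lambda^2$.

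The shift moves $W_\theta x'$ by $s\sigma\cos\theta\,(2u_x\pm L_ru_x)$ and moves $h\cdot x'$ by $\lambda\sigma\cos\theta$. By (8),
$$
b_x\cdot\nabla E_{x'}=s\cos\theta\,\big[\,2\sigma(R+\eta)\pm\sigma\omega\,\big].
$$
The first term is antisymmetric in $(x,x')$, so it sums to zero against $p_xp_{x'}$. Lemma 6 gives
$$
\pm s\,S_r\le3\lambda^2+\log\mathbb E\mathcal M.\tag{9}
$$

*Step 3: The multiplicity.* Fix $Z$. The quadratic term in (4) is at most $\frac52\alpha s^2\sigma^2\cos^2\theta\le s\eta|\sigma|\cos\theta$. Therefore
$$
c_{xx'}\le s\cos\theta\,\big[\,2\sigma(R+\eta)+|\sigma|(|\omega|+\eta)\,\big]\le3s(1+\eta).\tag{10}
$$
Call a pair *good* if $2|R+\eta|\ge|\omega|+\eta$. In the bracket of (10), the first term is antisymmetric and the second is symmetric. For a good pair, at least one of $c_{xx'}$ and $c_{x'x}$ is thus nonpositive.

Let $X,X'$ be i.i.d. with an arbitrary law, and let $\Sigma=\mathbb E\,u_Xu_X^{\mathsf T}$. Then
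$$
\mathbb ER=\|\mathbb Eu_X\|^2\ge0,\qquad\mathbb E\omega^2=\operatorname{tr}(L_r\Sigma L_r^{\mathsf T}\Sigma)\le\|\Sigma\|^2=\mathbb ER^2.
$$
Hence $Q=(R+\eta)^2-\omega^2$ has mean at least $\eta^2$. We always have $Q\le(1+\eta)^2$. For a pair that is not good, $(R+\eta)^2\le(\omega^2+\eta^2)/2$, and so $Q\le\eta^2/2$. It follows that a pair is good with probability at least $\eta^2/(2(1+\eta)^2)$. By exchangeability,
$$
\mathbb P(c_{XX'}\le0)\ge\frac{\eta^2}{4(1+\eta)^2}.
$$
Lemma 7(ii) now gives $\mathcal M\le1+12\beta s(1+\eta)^3/\eta^2$. Thus $\log\mathcal M\le C\lambda^2$ for every $Z$. By (9), $|S_r|\le C\lambda^2/s=C\lambda\Gamma$. Since $\Gamma^3\le2(1+\alpha w)$, this proves (7) for $\alpha\le1$.

*Step 4: General losses.* Use Lemma 8 to make the losses $\alpha$-semiconcave with $\alpha=(1+w)^{-1/4}$. Both the additional error $1/(2\alpha)$ and the factor $\Gamma$ are at most $C(1+w)^{1/4}$, which proves (6). Finally, (6) implies (7) when $\alpha>1$. $\blacksquare$

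## IV. Complex Sparse Group Recovery

In the preamble detection model of [7], [20], few groups are active and each active group is sparse. The sparse group LASSO is a convex surrogate for this structure. Maximum-likelihood detection instead searches a nonconvex set, and the signal prior is not a product over coordinates. Theorem 12 applies to both the search and the prior.

Let $y=Mx_0+\zeta$, where $M\in\{A,G\}$, the noise $\zeta$ is independent standard Gaussian, and $\|x_0\|\le r$ with $r\ge1$. Here $r^2$ bounds the signal-to-noise ratio. Let $\mathcal X$ be a nonempty Borel subset of the ball of radius $r$ in $\mathbb C^N$, and let $\psi:\mathcal X\to\mathbb R$ be Borel and bounded below. For nonempty Borel $\mathcal B\subset\mathcal X$, define
$$
V_{\mathcal B}(M)=\inf_{x\in\mathcal B}\Big\{\frac12\|y-Mx\|^2+\psi(x)\Big\}.
$$

**Corollary 13 (Estimation with Arbitrary Structure).** Let $D=n+N$ and $\mathcal E=C_1r^2\sqrt{D\log D}$, where $C_1$ is a sufficiently large absolute constant.

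(i) For fixed $x_0$ and every $\mathcal B$, we have $|\mathbb EV_{\mathcal B}(A)-\mathbb EV_{\mathcal B}(G)|\le\mathcal E$.

(ii) Suppose that $\gamma=\mathbb EV_{\mathcal B}(G)-\mathbb EV_{\mathcal X}(G)\ge4\mathcal E$. Then the complex problem over $\mathcal X$ has a minimizer in $\mathcal B$ with probability at most $Cr^4D/\gamma^2$.

(iii) If $x_0$ is drawn independently from any prior $\mu$ on the ball of radius $r$, then
$$\big|I(x_0;Ax_0+\zeta\mid A)-I(x_0;Gx_0+\zeta\mid G)\big|\le\mathcal E.$$

*Proof:* After truncation and rescaling, the quadratic loss satisfies $\alpha w\le C$, so (7) applies. The details are in Appendix C. $\blacksquare$

Part (ii) transfers statements about the estimator itself. For instance, $\mathcal B$ may consist of the vectors whose squared error, or whose fraction of missed groups, lies outside a given interval. If the real problem excludes $\mathcal B$ by an energy gap of order $D$, the complex estimator avoids $\mathcal B$ with probability $1-O(1/D)$ for fixed $r$.

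**Remark 14 (Space-Time Codes).** Theorem 12 also covers multiuser systems that use a square orthogonal design, such as the Alamouti code [21]. In real coordinates, user $k$ sends symbols $x_{k1},\dots,x_{kS}$, and the received signal is $Mx=\sum_{k,a}x_{ka}O_ag_k$. The channels $g_k$ are independent standard Gaussian vectors, and the square matrices $O_a$ satisfy $O_aO_b^{\mathsf T}+O_bO_a^{\mathsf T}=2\delta_{ab}I$. The covariance is
$$
(u\cdot u')(x\cdot x')+\sum_{a<b}(u\cdot O_aO_b^{\mathsf T}u')\sum_k(x_{ka}x'_{kb}-x_{kb}x'_{ka}).
$$
Thus $M$ is skew of order $S(S-1)/2$, whatever the number of users and receive antennas.

## V. Sharpness of the Results

### A. The Covariance Threshold

**Proposition 15 (Failure at $\kappa\asymp\sqrt d$).** For $d\ge2$ and $0<\kappa\le\sqrt d$, there are matched $d\times d$ ensembles with $\|\Delta\|_{\rm op}=\kappa$, and an admissible problem, such that
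$$|\mathbb EF_\infty(M_0)-\mathbb EF_\infty(M_1)|\ge c\,\kappa^{1/2}d^{1/4}.$$
Hence the condition $\kappa=o(\sqrt d)$ in Theorem 11 cannot be weakened.

*Proof:* Let $(z,g)\in\mathbb R\times\mathbb R^{d-1}$ be standard Gaussian, and set
$$
M_0=\begin{bmatrix}z&-g^{\mathsf T}\\ g&zI\end{bmatrix},\qquad
M_1=\begin{bmatrix}-z&g^{\mathsf T}\\ g&zI\end{bmatrix}.
$$
For $x=(x_1,\bar x)$, both $M_0x$ and $M_1x$ have the block-diagonal covariance $\operatorname{diag}(\|x\|^2,\ x_1^2I+\bar x\bar x^{\mathsf T})$. The matrices are therefore matched. For $\xi=\begin{bmatrix}t&a^{\mathsf T}\\ b&S\end{bmatrix}$, we have $\xi\cdot\Delta\xi=4a\cdot b-4t\operatorname{tr}S$, so $\|\Delta\|_{\rm op}=2\sqrt{d-1}$.

Take $\ell(x,y)=x\cdot y$ on the unit sphere. Then $F_\infty(M_0)=z$, whereas $F_\infty(M_1)$ is the smallest eigenvalue of $M_1$, namely $-\sqrt{z^2+\|g\|^2}$. The expectations differ by at least $c\sqrt d$. Multiplying both matrices by $(\kappa/(2\sqrt{d-1}))^{1/2}\le1$ gives the claim. $\blacksquare$

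### B. The Complex Case

An error of constant order cannot be avoided in (7). Take $n=N=1$, $\mathcal X=\{1,i\}$, and $\ell(x,y)=x\cdot y$, so that $\alpha=0$. Then $F_\infty(A)=\Re A$ has mean zero, while $F_\infty(G)=\min(G_{11},G_{22})$ has mean $-1/\sqrt\pi$. This example embeds in every dimension.

It is also essential that the loss involve a single product $Mx$. For a fixed unit vector $x$, the quantity $\|MJx-JMx\|$ is zero for $M=A$ and of order $\sqrt n$ for $M=G$. The equivalence therefore fails for general problems with two or more columns, such as the matrix setting of [7].

## VI. Conclusion

To leading order, a complex Gaussian matrix can be replaced by a real i.i.d. matrix of twice the dimensions in every admissible problem. For smooth losses, the error is within a factor $\sqrt{\log(m+d)}$ of the best possible. The leading-order equivalence holds for any two matched Gaussian ensembles below the sharp threshold $\kappa\asymp\sqrt d$. The proof never computes the common value, so it applies to problems for which no formula is known.

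Several questions remain. First, we do not know whether the factor $(1+w)^{1/4}$ in (6), or the logarithm in (7), is necessary. Second, Theorem 11 and Proposition 15 agree on the threshold but leave a gap in the rate below it. Finally, matrices built from delay-Doppler shifts of a common preamble are generally not matched with the i.i.d. ensemble, and their nonconvex problems require a separate analysis.

## Appendix: Detailed Proofs

### A. Proof of Lemma 8

A maximal $\rho$-separated subset $\mathcal X'$ of $\mathcal X$ has at most $(3/\rho)^d=e^H$ points. Partition $\mathcal X$ into Borel cells $\mathcal V_x$, each within distance $\rho$ of its center $x\in\mathcal X'$. For $\beta<\infty$, discard the cells of $\mu$-measure zero and set
$$
\ell_x(y)=-\frac1\beta\log\int_{\mathcal V_x}e^{-\beta\ell(x',y)}\mu(dx').
$$
For $\beta=\infty$, set $\ell_x(y)=\inf_{x'\in\mathcal V_x}\ell(x',y)$. Both operations preserve the Lipschitz constant. They also preserve $\alpha$-semiconcavity, by Hölder's inequality in the first case and because an infimum of concave functions is concave in the second.

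Let $\Phi_t(M)=-t^{-1}\log\sum_xe^{-t\ell_x(Mx)}$, with $\Phi_\infty$ the minimum. Moving each point to its center gives $|F_\beta-\Phi_\beta|\le\rho\|M\|_{\rm op}$. Since $\Phi_\infty-H/t\le\Phi_t\le\Phi_\infty$, replacing $\beta$ by $\beta'=\min(\beta,\beta_0)$ costs at most $H/\beta_0$.

To impose semiconcavity, replace $\ell_x(y)$ by $\inf_z\{\ell_x(z)+\frac\alpha2\|y-z\|^2\}$. This function is 1-Lipschitz and $\alpha$-semiconcave, and it lies between $\ell_x-1/(2\alpha)$ and $\ell_x$. Finally, convolve with a smooth probability density supported in the ball of radius $\rho$. This preserves both properties and changes each loss by at most $\rho$. $\blacksquare$

### B. Proof of Lemma 9

Let $Y_t=tX+B_t$, where $B$ is an independent Brownian motion, and let $\nu$ be the law of $X$. The posterior given the path up to time $t$ is
$$\nu_t(x)\propto\nu(x)\exp\big(x\cdot Y_t-t\|x\|^2/2\big),$$
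which depends only on $Y_t$. Write $\bar x_t$ for its mean. Itô's formula gives $d\nu_t(x)=\nu_t(x)(x-\bar x_t)\cdot d\tilde B_t$, where the innovation $\tilde B_t=Y_t-\int_0^t\bar x_s\,ds$ is a Brownian motion. Hence
$$d\,\mathbb E[U\mid Y_t]=\mathrm{Cov}(U,X\mid Y_t)\,d\tilde B_t.$$
By the Itô isometry, $\int_0^T\mathbb E\|\mathrm{Cov}(U,X\mid Y_t)\|^2dt\le\mathbb E\|U\|^2\le1$. Choose $t\in(0,T]$ at which the integrand is at most $1/T$, and take $Y=Y_t$. Then
$$I(X;Y)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(tX,tI)\,\|\,\mathcal N(0,tI)\big)\le T/2.\qquad\blacksquare$$

### C. Proof of Corollary 13

Every residual $\|y-Mx\|$ is at most $\Lambda=\|\zeta\|+2r\|M\|_{\rm op}$. Choose $L=Cr\sqrt D$ so that $L\ge\mathbb E\Lambda$ for both matrices. Replace $t^2/2$ by the Huber function $\phi(t)=t^2/2-(t-L)_+^2/2$. In expectation, this changes any optimal value or free energy by at most
$$\tfrac12\mathbb E(\Lambda-L)_+^2\le\tfrac12\operatorname{Var}\Lambda\le Cr^2,$$
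where the last step is the Gaussian Poincaré inequality.

Condition on $x_0$ and $\zeta$, and write $x=x_0+2r\tilde x$ with $\|\tilde x\|\le1$. The loss
$$
\ell(\tilde x,v)=\frac{\phi(\|\zeta-2rv\|)+\psi(x)}{2rL}
$$
is 1-Lipschitz in $v$ and $\alpha$-semiconcave with $\alpha=2r/L$. Since $w\le\sqrt{2N}$, we have $\alpha w\le C$. Applying (7) with $\beta=\infty$ and multiplying by $2rL$ proves (i).

For (iii), use the identity
$$
I(x_0;y\mid M)=-n-\mathbb E\log\int e^{-\|y-Mx\|^2/2}\mu(dx),
$$
and repeat the argument with $\psi=0$ and $\beta=2rL$.

For (ii), part (i) gives $\mathbb E[V_{\mathcal B}(A)-V_{\mathcal X}(A)]\ge\gamma/2$. Each value is locally Lipschitz in the Gaussian entries of $(A,\zeta)$, with gradient norm at most $(1+2r)\Lambda$. By the Poincaré inequality, their difference has variance at most $Cr^4D$. A minimizer in $\mathcal B$ forces this difference to vanish, so Chebyshev's inequality completes the proof. $\blacksquare$
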